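# Identification of Nonlinear Additive Networks in Continuous Time from Unknown Initial Conditions and Unmeasured Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask which nodes must be measured to identify a continuous-time network with additive edge dynamics when no node can be actuated. Every node is driven by an independent, unmeasured white noise, and only the law of the measured signals is given. The topology, the edge functions, the noise intensities and the initial distribution, assumed to have an exponential moment, are unknown. Identification is up to the labels, units and origins of the unmeasured nodes, among networks of the same class with no more nodes. We first consider digraphs, possibly with cycles, whose edge functions are nonlinear and have a bounded holomorphic derivative in a strip, as sigmoids and sinusoids do. If self-loops are excluded, or if the network has a steady state, it is identifiable exactly when every node has a path to a measured node. No genericity is assumed. We then prove that a directed acyclic graph with polynomial edges of degree at least three is identifiable exactly when its sinks are measured, and that this fails in degree two. Finally, for dissipative networks in steady state with known size and dictionary, we give a consistent estimator from one noisy, randomly sampled recording.

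## I. Introduction

Neural circuits, regulatory pathways and flow systems consist of many interacting units, of which only a few can usually be recorded. Identifiability theory asks whether these recordings determine the interactions. Graph conditions are known for linear networks [2], [3] and for nonlinear networks in discrete time [4], [5]. In continuous time, Anantharaman, Vizuete, Hendrickx and Mauroy [1] showed that a directed acyclic graph (DAG) with nonlinear analytic edge functions is identifiable if and only if its sinks are measured.

That result needs few sensors, but it assumes a known graph, a known initial state and an actuator at every node. A node that cannot be measured can rarely be actuated. Cycles and loops are left open in [1], and its algorithms rely on impulses and on high-order derivatives of the output. On the other hand, many networks are excited at every node by their own fluctuations. It is therefore natural to ask whether this noise, which is neither chosen nor seen, can replace the actuators.

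Existing results do not answer this question. For linear networks, intrinsic noise leads to a spectral factorization problem [6], and generic results with latent variables appear in [7]. The analysis of partially observed stochastic differential equations in [8] covers linear models and certain two-dimensional nonlinear parametric models. The nonparametric results of [9], [10] use the whole state, through a diffeomorphism or through its stationary density. Hidden neurons of recurrent networks are recovered in [11], but from known inputs, with a common activation function and generic weights.

In this work, we show that independent white noises at all the nodes lead to the same measurement condition as in [1], for two classes of functions. The topology is recovered as well, and only the labels, units and origins of the unmeasured nodes are lost.

Theorem 1 concerns arbitrary digraphs whose edge functions have a bounded holomorphic derivative in a strip. It requires that every node reach a measured node through nonlinear edges, and that either self-loops be excluded or a steady state exist. For instance, among networks of this class with no more nodes, any single node determines a strongly connected network

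$$dx_i=\Big(-x_i+\sum_j a_{ij}\tanh x_j+u_i\Big)dt+\sigma_i\,dw_i,\qquad \sigma_i>0 .$$

This holds for all weights, including symmetric ones, and without knowing that the nonlinearity is $\tanh$. Theorem 2 concerns DAGs with polynomial edges. Known inputs require degree at least two [1], and we show that for unmeasured noise the exact threshold is three.

The proofs use the algebra generated by the outputs and by the generator of the process. A measured node $j$ contributes a first-order operator $D_j$, which acts as a substitute for an actuator at $j$. Our main step constructs the same operator for the unmeasured in-neighbors of $j$, even when symmetries prevent their states from being told apart. The algebra is an associative relative of the estimation algebra of nonlinear filtering [12]. The operators $D_j$ and their commutators also come from that theory [13], and Lemma 5 adapts an idea of Ocone [14].

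Section II presents the model. Sections III and IV treat general digraphs and polynomial DAGs. Section V shows by examples why the hypotheses are needed, Section VI gives the estimator, and Section VII concludes.

## II. Problem formulation

### A. Model class

The nodes $1,\dots,n$ carry scalar states that evolve according to

$$dx_i=b_i(x)\,dt+\sigma_i\,dw_i,\qquad b_i(x)=\sum_{j=1}^n f_{i,j}(x_j)+u_i, \tag{1}$$

where $f_{i,j}(0)=0$ and the $u_i$ are constants. The digraph has an edge from $j$ to $i$ when $f_{i,j}\not\equiv0$, and a self-loop at $i$ when $f_{i,i}\not\equiv0$. A DAG has no self-loops. The measured nodes are $1,\dots,p$, with $p\ge1$, and the output is $y=(x_1,\dots,x_p)$. This is the model of [1] with each input replaced by a constant plus a white noise. The quantities $f_{i,j}$, $u_i$ and $\sigma_i$ are unknown.

**Assumption 1 (Full noise excitation).** The $w_i$ are independent standard Brownian motions, and $\sigma_i>0$ for all $i$.

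**Assumption 2 (Initial condition).** The state $x(0)$ is independent of $w$, and $\mathbb E\,e^{\kappa|x(0)|}<\infty$ for some $\kappa>0$. Its distribution is otherwise arbitrary and unknown.

**Definition 1 (Classes of functions).** The class $\mathcal F_B$ consists of the functions $f:\mathbb R\to\mathbb R$ with $f(0)=0$ such that $f'$ extends to a bounded holomorphic function on some strip $|\operatorname{Im}\zeta|<\delta$. The class $\mathcal F_P$ consists of the real polynomials of degree at least three with $f(0)=0$.

The class $\mathcal F_B$ is a vector space. Up to additive constants, it contains the linear, trigonometric sine and cosine, hyperbolic tangent, logistic and softplus functions, with any affine argument. By Cauchy's estimates, all derivatives of positive order of a function in $\mathcal F_B$ are bounded on $\mathbb R$.

We use $\mathcal F_B$ on arbitrary digraphs and $\mathcal F_P$ on DAGs. In both settings, (1) has a unique global solution with the following properties.

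* **(P1)** The quantity $\sup_{t\le T}|x(t)|$ has finite moments of all orders, and for $\mathcal F_B$ it has an exponential moment. Indeed, it is bounded by a polynomial in $|x(0)|+\sup_{t\le T}|w(t)|$. For $\mathcal F_P$ this follows by integrating in topological order. For $\mathcal F_B$, Grönwall's inequality gives a polynomial of degree one.
* **(P2)** For $t>0$ and any initial distribution, the law of $x(t)$ has full support. Indeed, the solution depends continuously on the path of $w$, and every end point is reached by some continuous path.

### B. Identifiability

Two networks, each with its own initial distribution, have the *same output law* if their processes $(y(t))_{0\le t\le T}$ have the same law for some $T>0$. This law cannot reveal the name, unit or origin of an unmeasured state.

**Definition 2 (Equivalence).** Two networks with $n$ nodes are equivalent if there is a change of variables $\tilde x_{\pi(i)}=\alpha_ix_i+\beta_i$ such that

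$$\tilde b_{\pi(i)}(\tilde x)=\alpha_ib_i(x),\qquad \tilde\sigma_{\pi(i)}=|\alpha_i|\sigma_i .$$

Here $\pi$ is a permutation, $\alpha_i\neq0$, and $\pi(i)=i$, $\alpha_i=1$, $\beta_i=0$ for $i\le p$.

Equivalent networks have isomorphic digraphs, and their edge functions correspond through the change of variables.

**Definition 3 (Identifiability).** A network with $n$ nodes is identifiable in a family if it is equivalent to every network of the family that has at most $n$ nodes and the same output law, for any initial distributions satisfying Assumption 2.

Some restriction on the second network is needed, because unmeasured sinks can always be appended.

**Definition 4 (Visible node).** A node is visible if it is measured, or if it has a path to a measured node along which no edge function is linear.

## III. Identifiability conditions for general digraphs

**Theorem 1 (General digraphs).** *Under Assumptions 1–2, consider two networks with functions in $\mathcal F_B$ and the same output law. Suppose that all the nodes of the first are visible. Suppose that the second has no more nodes than the first, or that all its nodes are visible. Then the networks are equivalent in each of the following cases:*

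*(a) neither network has a self-loop;*

*(b) the first network has an invariant probability measure.*

In case (b), the recording need not start in steady state.

**Corollary 1.** *Let a network have functions in $\mathcal F_B$ that are nonlinear on all edges between distinct nodes. If it has no self-loops, consider the family of networks with functions in $\mathcal F_B$ and no self-loops. If it has an invariant probability measure, consider the family of all networks with functions in $\mathcal F_B$. In either case, under Assumptions 1–2, it is identifiable if and only if every unmeasured node has a path to a measured node.*

*Proof.* Sufficiency is Theorem 1. Conversely, the measured nodes and their ancestors form an autonomous network with the same output. If some node is left out, this network is smaller and hence not equivalent. ∎

The proof of Theorem 1 has three parts. We turn the equality of laws into an algebraic identity, then recover the nodes, and finally recover the edge functions.

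### A. Operators associated with the measurements

The following construction, up to and including Lemma 1, applies to both classes of functions. Fix two networks with the same output law on $[0,T]$. The quadratic variation of $y$ gives $\sigma_i=\tilde\sigma_i$ for $i\le p$. After dividing each state by its noise intensity, we may assume that all intensities equal one.

We treat the two networks together on the disjoint union $\Omega=\mathbb R^n\sqcup\mathbb R^{\tilde n}$ of their state spaces. On each component, $b$, $f_{i,j}$ and $y$ refer to the corresponding network. Set

$$D_j=\partial_j+b_j,\qquad V=\tfrac12\big(|b|^2+\operatorname{div}b\big).$$

The generator is

$$L=\tfrac12\Delta+b\cdot\nabla=\tfrac12\sum_jD_j^2-V. \tag{2}$$

Functions are identified with multiplication operators, and $P1$ denotes the operator $P$ applied to the constant function $1$. For functions $\phi,\psi$,

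$$[L,\phi]=\nabla\phi\cdot\nabla+(L\phi),\qquad \Gamma(\phi,\psi):=[[L,\phi],\psi]=\nabla\phi\cdot\nabla\psi. \tag{3}$$

In particular, $[L,y_a]=D_a$ for $a\le p$.

Let $\mathcal S$ be the algebra of smooth real functions on $\Omega$ whose derivatives of all orders, including order zero, have polynomial growth. Let $\mathcal W$ be the algebra of differential operators with coefficients in $\mathcal S$. Let $\mu$ and $\tilde\mu$ be the laws of the two states at time $T/2$, and put $\nu=\mu-\tilde\mu$. A unital subalgebra of $\mathcal W$ is *balanced* if $\nu(P1)=0$ for each of its elements $P$.

**Lemma 1.** *The algebra generated by $L,y_1,\dots,y_p$ is balanced.*

*Proof.* Call $\psi\in\mathcal S$ matched if

$$\mathbb E\big[\Xi(y_{[0,t]})\,\psi(x(t))\big]=\mathbb E\big[\Xi(\tilde y_{[0,t]})\,\psi(\tilde x(t))\big]$$

for all $t<T$ and all bounded measurable functionals $\Xi$. The function $1$ is matched.

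Let $\psi$ be matched. Absorbing a truncation of $y_a(t)$ into $\Xi$ and using (P1) shows that $y_a\psi$ is matched. The identity also holds with $\psi$ evaluated at a time $t'\in(t,T)$, since $\Xi(y_{[0,t]})$ is a functional of $y_{[0,t']}$. Differentiating at $t'=t$, by Itô's formula and (P1), shows that $L\psi$ is matched.

Thus $P1$ is matched for every $P$ in the algebra. Take $\Xi=1$ and $t=T/2$. ∎

In the rest of this section, the functions belong to $\mathcal F_B$. By Zorn's lemma, the algebra of Lemma 1 lies in a maximal balanced algebra $\mathcal D\subset\mathcal W$. Let $\mathcal A=\mathcal D\cap\mathcal S$.

We write $P_N\to P$ in $\mathcal W$ if the orders are bounded and if each coefficient, and each of its partial derivatives, converges pointwise under a polynomial bound independent of $N$.

**Lemma 2.** *The algebra $\mathcal D$ contains the limits of its convergent sequences. If $\phi=(\phi_1,\dots,\phi_k)$ consists of bounded elements of $\mathcal A$ and $g\in C^\infty(\mathbb R^k)$, then $g(\phi)\in\mathcal A$.*

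*Proof.* Let $P_N\in\mathcal D$ and $P_N\to P$. Sums and products preserve convergence. Hence every element of the algebra generated by $\mathcal D$ and $P$ is a limit of elements of $\mathcal D$. By dominated convergence this algebra is balanced, so $P\in\mathcal D$ by maximality.

For the second claim, take polynomials $g_N$ converging to $g$ with all derivatives on a cube that contains the range of $\phi$. Then $g_N(\phi)\to g(\phi)$. ∎

Call a set *$\mathcal A$-open* if it is open in the weakest topology on $\Omega$ that makes all bounded elements of $\mathcal A$ continuous. Such a set is also open in the usual sense.

If $U$ is $\mathcal A$-open and $z\in U$, Lemma 2 provides a *cutoff* $\chi\in\mathcal A$ such that $0\le\chi\le1$, $\operatorname{supp}\chi\subset U$, and $\chi=1$ on an $\mathcal A$-open neighborhood of $z$. Indeed, choose a basic neighborhood $\{\phi\in O\}\subset U$ of $z$, and compose $\phi$ with a bump function supported in $O$.

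A differential operator on $U$ is *available* if each point of $U$ has an $\mathcal A$-open neighborhood on which the operator coincides with an element of $\mathcal D$. Available operators form an algebra. By (3), available functions are closed under $\Gamma$.

**Lemma 3.** *Let $U$ be a nonempty $\mathcal A$-open set.*

*(i) The set $U$ meets both components of $\Omega$.*

*(ii) Let $\phi=(\phi_1,\dots,\phi_k)$ be bounded and available on $U$, let $O\subset\mathbb R^k$ be open, and let $g\in C^\infty(O)$. Then $\{z\in U:\phi(z)\in O\}$ is $\mathcal A$-open, and $g(\phi)$ is available on it.*

*Proof.* (i) A cutoff $\chi$ satisfies $\mu(\chi)=\tilde\mu(\chi)$. One side is positive by (P2), so both are.

(ii) Let $\phi(z)\in O$. Choose an $\mathcal A$-open neighborhood of $z$ on which $\phi_r=P_r\in\mathcal D$ for all $r$, and a cutoff $\chi$ at $z$ supported there. Then $\chi\phi_r=\chi P_r$ is a bounded element of $\mathcal A$, and it equals $\phi_r$ on an $\mathcal A$-open neighborhood of $z$. This proves openness. Now apply Lemma 2 to $\chi\phi$ and to a smooth function on $\mathbb R^k$ that agrees with $g$ near $\phi(z)$. ∎

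### B. Recovery of the unmeasured nodes

An available operator may refer to different nodes in different parts of its domain, for instance when two nodes play symmetric roles. The next definition allows for this.

**Definition 5 (Frame).** A frame on a nonempty $\mathcal A$-open set $U$ is a list of available operators $E_1,\dots,E_m$, with $m\ge p$ and $E_a=D_a$ for $a\le p$, that has the following property. The set $U$ is partitioned into finitely many ordinary open sets, called *sheets*, each contained in one component of $\Omega$. On each sheet,

$$E_a=\epsilon_aD_{j_a},\qquad a=1,\dots,m,$$

for some signs $\epsilon_a$ and distinct visible nodes $j_a$, which may depend on the sheet.

**Proposition 1.** *There is a frame whose nodes, on every sheet, are all the visible nodes of the corresponding network. In particular, the two networks have the same number of visible nodes.*

The proof needs two lemmas. The first passes from a node to an additive function of its in-neighbors, whatever feedback is present.

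**Lemma 4.** *For each operator $E_a$ of a frame on $U$, there is an available function $Z_a$ on $U$ that has on each sheet the form*

$$Z_a=\text{const}+\sum_{k\ne j_a}\varphi_k(x_k),\qquad \varphi_k=\tfrac12\big(f'_{j_a,k}-\rho_k\big)^2, \tag{4}$$

*where the constants may depend on the sheet.*

*Proof.* On each sheet, write $E_a=\epsilon D_j$ and define

$$L_s=\tfrac12D_j^2+\tfrac12\sum_{k\ne j}\big(D_k+\eta_k\big)^2-V(x+\epsilon se_j),$$

$$\eta_k=f_{k,j}(x_j+\epsilon s)-f_{k,j}(x_j)-\epsilon s\,f'_{j,k}(x_k),$$

where $e_j$ is the $j$th coordinate vector. By (2), $L_0=L$. For $k\ne j$,

$$[E_a,D_k+\eta_k]=\epsilon\big(f'_{k,j}(x_j+\epsilon s)-f'_{j,k}(x_k)\big)=\partial_s\eta_k .$$

It follows that $\partial_sL_s=[E_a,L_s]$.

Fix $z\in U$. Take a cutoff $\chi$ at $z$, supported in an $\mathcal A$-open set on which $E_a$ coincides with an element of $\mathcal D$. There are finitely many sheets, so $\chi L_s\in\mathcal W$. The $s$-derivatives of $\chi L_s$ at $s=0$ are $\chi$ times iterated commutators of $E_a$ with $L$. They therefore belong to $\mathcal D$.

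Let $\delta$ be a common half-width of the strips in Definition 1. The coefficients of $\chi L_s$ are holomorphic in $|\operatorname{Im}s|<\delta$. Each of their $x$-derivatives has a polynomial bound in $|x|$, uniformly for $s$ in compact subsets of this strip. By Cauchy's estimates, the Taylor series of $\chi L_s$ at a real point $s_0$, and its termwise $s$-derivatives, converge in $\mathcal W$ for real $s$ with $|s-s_0|\le\delta/2$. By Lemma 2, if $\chi L_s$ and all its $s$-derivatives belong to $\mathcal D$ at $s_0$, they do so at every such $s$. Hence $\chi L_s\in\mathcal D$ for all real $s$.

The edge functions are Lipschitz. We can thus choose one sequence $s\to\infty$ along which, for every sheet and every $k$, the ratio $f_{k,j}(\epsilon s)/(\epsilon s)$ has a limit $\rho_k$. Along this sequence,

$$\frac{\eta_k}{s}\to\epsilon\big(\rho_k-f'_{j,k}(x_k)\big),\qquad \frac{V(x+\epsilon se_j)}{s^2}\to\tfrac12\sum_k\rho_k^2 .$$

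All $x$-derivatives converge as well, under uniform polynomial bounds. Apart from $\tfrac12\sum_k\eta_k^2$ and the shifted $V$, the terms of $L_s$ are $O(s)$. Therefore $s^{-2}\chi L_s\to\chi Z_a$, with $Z_a$ as in (4) and independent of $z$. Lemma 2 gives $\chi Z_a\in\mathcal D$. ∎

The second lemma shows that $\Gamma$ separates the variables of an additive function, provided that no term is quadratic.

**Lemma 5.** *Let $Z=\sum_{k=1}^r\psi_k(x_k)$, where each $\psi_k$ is analytic on $\mathbb R$ and is not a polynomial of degree at most two. Let $\mathcal Z$ be the smallest vector space that contains $Z$ and is closed under $\Gamma$. Then some $\phi_1,\dots,\phi_r\in\mathcal Z$ have a Jacobian determinant that is not identically zero.*

*Proof.* Every element of $\mathcal Z$ is additive. Thus $\mathcal Z_k=\{\partial_k\phi:\phi\in\mathcal Z\}$ is a space of analytic functions of one variable. It contains $\psi_k'$ and is closed under $g\mapsto(g^2)'$.

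Suppose that $\mathcal Z_k$ has finite dimension. At a point $t$, take a nonzero element $g$ with the largest order of vanishing $d$. If $d\ge1$, then $(g^2)'$ vanishes to order $2d-1$, so $d=1$. Hence the elements vanishing at $t$ form a space of dimension at most one, and $\dim\mathcal Z_k\le2$.

If the dimension is one, a generator satisfies $2gg'=\text{const}\cdot g$ and is affine. If it is two, then for each $t$ some nonzero $g$ vanishes at $t$. So does $(g^2)'$, which is therefore a multiple of $g$. Thus $g$ is a multiple of $x-t$, and $\mathcal Z_k$ is the space of affine functions. In both cases $\psi_k'$ is affine, a contradiction.

Consequently, for each $k$, the functionals $\phi\mapsto(\partial_k\phi)(t)$, $t\in\mathbb R$, span an infinite-dimensional space. Choose $t_1,\dots,t_r$ successively so that the functionals $\phi\mapsto(\partial_k\phi)(t_k)$ are independent. A dual family $\phi_1,\dots,\phi_r$ has the identity as its Jacobian matrix at $(t_1,\dots,t_r)$. ∎

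*Proof of Proposition 1.* The list $D_1,\dots,D_p$ is a frame on $\Omega$. Take a frame of the largest possible length $m$, on a set $U$. On each sheet, let $S=\{j_1,\dots,j_m\}$.

Suppose that $S$ misses a visible node on some sheet. Following a nonlinear path from that node to a measured one, we find a nonlinear edge from outside $S$ to some $j_a$. Fix this index $a$. On every sheet, put

$$I=\{k\notin S:\ f_{j_a,k}\text{ is not linear}\},$$

and let $r\ge1$ be the largest value of $|I|$. The function

$$Z=\Gamma(Z_a,Z_a)-\sum_{c=1}^m[E_c,Z_a]^2=\sum_{k\in I}\psi_k(x_k),\qquad\psi_k=(\varphi_k')^2, \tag{5}$$

is available on $U$. For $k\in I$, the function $\varphi_k$ is bounded and nonconstant, so $\psi_k$ is nonconstant. Being bounded, $\psi_k$ is not a polynomial.

Apply Lemma 5 on a sheet with $|I|=r$. The resulting expressions in $Z$ and $\Gamma$ define bounded available functions $\phi_1,\dots,\phi_r$ on all of $U$. On each sheet they depend only on the variables in $I$. Define $r\times r$ matrices of bounded available functions by

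$$\begin{aligned}G_{cd}&=\Gamma(\phi_c,\phi_d),\\ 2H_{cd}&=\Gamma(\phi_c,\Gamma(Z,\phi_d))+\Gamma(\phi_d,\Gamma(Z,\phi_c))-\Gamma(Z,\Gamma(\phi_c,\phi_d)).\end{aligned} \tag{6}$$

The second line is the usual expression of a Hessian through $\Gamma$ [15]. Let $J=(\partial_k\phi_c)_{k\in I,\,c\le r}$. Expanding (6) gives

$$G=J^TJ,\qquad H=J^T\operatorname{diag}\big(\psi_k''(x_k)\big)_{k\in I}\,J. \tag{7}$$

Wherever $\det G\neq0$, on any sheet, we must have $|I|=r$ and $J$ invertible. The eigenvalues of $G^{-1}H$ are then the numbers $\psi_k''(x_k)$, $k\in I$.

Restrict to the set where $G$ is positive definite and the largest eigenvalue $\lambda$ of $G^{-1}H$ is simple. By Lemma 3(ii), this set is $\mathcal A$-open and $\lambda$ is available on it. In the usual topology, $\lambda=\psi_k''(x_k)$ for a locally constant node $k\in I$. In particular, $\Gamma(\lambda,\lambda)=\psi_k'''(x_k)^2$ is bounded.

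Restrict further to the $\mathcal A$-open set $U'$ where $\Gamma(\lambda,\lambda)>0$. This set is nonempty. Indeed, on the chosen sheet, none of the analytic functions $\det J$, $\psi_k'''(x_k)$ and $\psi_k''(x_k)-\psi_l''(x_l)$, $k\ne l$, vanishes identically.

By Lemma 3(ii), the operator

$$E_{m+1}=\Gamma(\lambda,\lambda)^{-1/2}\left([L,\lambda]-\frac{\Gamma(\lambda,\Gamma(\lambda,\lambda))}{4\,\Gamma(\lambda,\lambda)}\right) \tag{8}$$

is available on $U'$. Since $\lambda$ depends locally on $x_k$ alone,

$$[L,\lambda]=\lambda'D_k+\tfrac12\lambda'',\qquad \Gamma(\lambda,\Gamma(\lambda,\lambda))=2\lambda'^2\lambda''.$$

Hence $E_{m+1}=\operatorname{sgn}(\lambda')D_k$. The node $k$ is visible and lies outside $S$. Subdividing the sheets according to $k$ and this sign gives a frame of length $m+1$ on $U'$, a contradiction.

Thus $S$ is the set of visible nodes on every sheet. By Lemma 3(i), both networks have sheets. ∎

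### C. Recovery of the edge functions

Under the hypotheses of Theorem 1, Proposition 1 gives $\tilde n=n$ and a frame $E_1,\dots,E_n$ on a set $U$. For $z\in U$, let $Q_z$ be the signed permutation matrix with columns $\epsilon_ae_{j_a}$. The drift seen from $z$ is

$$b^z(\xi)=Q_z^T\,b(z+Q_z\xi),\qquad \xi\in\mathbb R^n .$$

Define

$$B^z_{ac}=\partial_ab^z_c-\partial_cb^z_a,\qquad V^z=\tfrac12\big(|b^z|^2+\operatorname{div}b^z\big),$$

and write $E^\alpha=E_1^{\alpha_1}\cdots E_n^{\alpha_n}$ for a multi-index $\alpha$. We use the following form of the classical moment criteria of Cramér and Hardy, proved in the Appendix.

**Lemma 6.** *Let $\tau$ be a signed measure on $\Omega$ with $\int e^{\kappa|x|}d|\tau|<\infty$ for some $\kappa>0$. Let $\phi_0\ge0$ have at most quadratic growth, and let $\phi_1,\phi_2,\dots$ each have at most linear growth, all being measurable. If $\tau$ annihilates every polynomial in these functions, then its image under $(\phi_0,\phi_1,\dots)$ is zero.*

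**Lemma 7.** *There are a set $F\subset U$ and probability measures $m$ and $\tilde m$, carried by the parts of $F$ in the first and second components of $\Omega$, such that:*

*(i) the vector $y(z)$ and the functions $B^z_{ac}$ and $V^z$ do not depend on $z\in F$;*

*(ii) $\int E^\alpha1\,dm=\int E^\alpha1\,d\tilde m$ for all $\alpha$.*

*Proof.* Shrink $U$ so that every $E_a$ coincides on $U$ with an element of $\mathcal D$, and take a cutoff $\chi$ supported in $U$. Then $\chi P\in\mathcal D$ for every polynomial $P$ in $L$, the $E_a$ and the $y_a$.

The operators $[E_a,E_c]$ and $V=\tfrac12\sum_aE_a^2-L$ are functions, and so are their iterated commutators with the frame. Their values at $z$ are the derivatives of $B^z_{ac}$ and $V^z$ at $\xi=0$. The function $V$ has at most quadratic growth, and $V+C\ge0$ for some constant $C$. All the other functions have at most linear growth. List them, together with the $y_a$, as $\phi_1,\phi_2,\dots$, and put

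$$\Psi=\big(\chi(V+C),\ \chi,\ \chi\phi_1,\ \chi\phi_2,\dots\big),\qquad q_\alpha=\chi E^\alpha1 .$$

Since $\mathcal D$ is balanced, both $\nu$ and $q_\alpha\nu$ annihilate all polynomials in $\Psi$. By (P1) and Lemma 6, $\Psi$ has the same law under $\mu$ and $\tilde\mu$, and each $q_\alpha$ has the same conditional expectation given $\Psi$.

The event $\chi>0$ has positive probability. We can therefore choose a value of $\Psi$ with $\chi>0$ at which both conditional laws are carried by the corresponding level set $F$ and give the same mean to every $q_\alpha$. Call these laws $m$ and $\tilde m$. Then (i) follows from analyticity, and (ii) holds because $\chi$ is constant on $F$. ∎

*Proof of Theorem 1.* It suffices to find $z,\tilde z\in F$ in different components with $b^z=b^{\tilde z}$. The map $z+Q_z\xi\mapsto\tilde z+Q_{\tilde z}\xi$ is then an equivalence. It preserves the measured coordinates because $y(z)=y(\tilde z)$ and $E_a=D_a$ for $a\le p$.

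Fix $z_0\in F$ in the first component. For $z\in F$, the field $b^z-b^{z_0}$ has zero curl by Lemma 7(i). Hence

$$b^z=b^{z_0}+\nabla\log h_z,\qquad h_z>0,\quad h_z(0)=1. \tag{9}$$

With $L^0=\tfrac12\Delta+b^{z_0}\cdot\nabla$, direct computation gives

$$L^0h_z=(V^z-V^{z_0})\,h_z=0 .$$

Thus the networks differ at most by a Doob transform, which we now eliminate.

**1) Networks with an invariant probability measure**

Let $\Pi$ be an invariant probability measure for $L^0$. It has full support by (P2). The bounded function $g=h_z/(1+h_z)$ satisfies

$$L^0g=-\frac{|\nabla h_z|^2}{(1+h_z)^3}\le0 .$$

Apply Itô's formula on $[0,1]$ to the stationary process, stopped on leaving a large ball. As the radius tends to infinity, bounded and monotone convergence give $\int L^0g\,d\Pi=0$. Hence $\nabla h_z=0$, and $b^z=b^{z_0}$ for every $z\in F$. This proves case (b).

**2) Networks without self-loops**

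By (9), $\partial_a\log h_z$ is a sum of univariate functions of the variables $\xi_c$ with $c\ne a$. Thus $\partial_a^2\log h_z=0$. For $c\neq a$, the mixed derivative $\partial_c\partial_a\log h_z$ depends only on $\xi_c$, and by symmetry only on $\xi_a$, so it is constant. Therefore

$$h_z(\xi)=\exp\big(\gamma_z\cdot\xi+\tfrac12\xi^TM_z\xi\big),$$

with $M_z$ symmetric. The vectors $\gamma_z$ are bounded, since $|b^z(0)|^2=2V^z(0)$ is constant on $F$.

Let $z,z'\in F$ lie in the same sheet. The Jacobian matrices of $b^z$ and $b^{z'}$ differ by $M_z-M_{z'}$. Hence each difference $f'_{i,j}(z_j+t)-f'_{i,j}(z'_j+t)$ is constant in $t$, and the constant is zero because $f'_{i,j}$ is bounded. Thus $M_z=M_{z'}$, and $z_j-z'_j$ is a period of every $f'_{i,j}$.

Each unmeasured node has a nonlinear outgoing edge, so for such a node these periods form a discrete set. The measured coordinates are constant on $F$. It follows that $F$ is countable and that $M_z$ takes finitely many values.

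By (9), $\partial_a+b^z_a=h_z^{-1}(\partial_a+b_a^{z_0})h_z$, so

$$(E^\alpha1)(z)=\big((\partial+b^{z_0})^\alpha h_z\big)(0).$$

The right side is $\partial^\alpha h_z(0)$ plus a combination of lower derivatives, with coefficients independent of $z$. By Lemma 7(ii) and induction, the entire function $\int h_z\,d(m-\tilde m)$ has zero Taylor series. Let $\omega(\gamma,M)$ be the mass that $m-\tilde m$ gives to the points with $(\gamma_z,M_z)=(\gamma,M)$. Then

$$\sum_{\gamma,M}\omega(\gamma,M)\exp\big(\gamma\cdot\xi+\tfrac12\xi^TM\xi\big)=0,\qquad\xi\in\mathbb C^n. \tag{10}$$

We conclude by the standard argument for Gaussian mixtures. Choose $v\in\mathbb R^n$ such that distinct $\gamma$ have distinct values of $\gamma\cdot v$, and distinct $M$ have distinct values of $v^TMv$. Only a null set of vectors is excluded. Suppose that $\omega\not\equiv0$. Among the $M$ with $\omega(\cdot,M)\not\equiv0$, take the one that minimizes $v^TMv$. Setting $\xi=\mathrm itv$ in (10) gives

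$$\sum_\gamma\omega(\gamma,M)\,e^{\mathrm it\gamma\cdot v}\to0\qquad(t\to\infty).$$

This series converges absolutely. Taking its time average against each $e^{-\mathrm it\gamma\cdot v}$ yields $\omega(\cdot,M)\equiv0$, a contradiction.

Hence $(\gamma_z,M_z)$ has the same law under $m$ and $\tilde m$. Some $z,\tilde z$ in different components therefore satisfy $h_z=h_{\tilde z}$, so $b^z=b^{\tilde z}$. This proves case (a). ∎

## IV. Identifiability of directed acyclic graphs with polynomial edges

Nonlinear polynomials do not belong to $\mathcal F_B$. For them, the functions constructed above are unbounded, and their moments need not determine their laws. We replace cutoffs by an algebraic localization, and Lemma 4 by a finite commutator formula.

**Theorem 2 (Directed acyclic graphs).** *Under Assumptions 1–2, a DAG with edge functions in $\mathcal F_P$ is identifiable in the family of all such DAGs if and only if all its sinks are measured.*

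*Proof.* An unmeasured sink can be deleted without changing the output, which proves necessity. Conversely, if all sinks are measured, all nodes are visible. Consider a second DAG of the family with no more nodes and the same output law.

**1) Localization**

Let $R=\mathbb R[x]\times\mathbb R[\tilde x]$ be the ring of polynomial functions on $\Omega$. In this proof, $\mathcal D$ is the algebra of Lemma 1 itself, and $\mathcal A=\mathcal D\cap R$. If $\phi\in\mathcal A$ vanishes on one component, then $\nu(\phi^2)=0$ and (P2) give $\phi=0$. Thus $\mathcal A$ embeds in each of the two polynomial rings and is a domain.

Let $\mathbb K$ be an algebraic closure of its field of fractions, and put $\bar R=\mathbb K\otimes_{\mathcal A}R$. A *sheet* now means an embedding of $\mathbb K$ into an algebraic closure of $\mathbb R(x)$ or of $\mathbb R(\tilde x)$ that extends the corresponding embedding of $\mathcal A$. Both networks have sheets, and each sheet defines a homomorphism on $\bar R$.

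Algebraic extensions in characteristic zero are separable. Hence the partial derivatives extend uniquely to $\bar R$ and commute with these homomorphisms. For the same reason, an element of $\bar R$ that vanishes on all sheets is zero. An algebraic identity between elements of $\mathbb K$ that holds on one sheet holds on all of them.

Let $\bar{\mathcal D}$ be the left $\mathbb K$-span of $\mathcal D$ among the differential operators with coefficients in $\bar R$. Since $\mathbb K$ is flat over $\mathcal A$,

$$\bar{\mathcal D}\cap\bar R=\mathbb K\otimes_{\mathcal A}(\mathcal D\cap R)=\mathbb K. \tag{11}$$

Moreover, $\bar{\mathcal D}$ is an algebra. To see this, choose a transcendence basis $t=(t_1,\dots,t_e)$ of $\mathbb K$ over $\mathbb R$ inside $\mathcal A$. For $P\in\mathcal D$ and $g\in\mathbb K$, we have the finite expansion

$$Pg=\sum_\alpha\frac1{\alpha!}\,\frac{\partial^\alpha g}{\partial t^\alpha}\,P_\alpha ,$$

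where $P_\alpha\in\mathcal D$ is obtained from $P$ by applying $[\,\cdot\,,t_i]$ exactly $\alpha_i$ times for each $i$. On each sheet this is the Leibniz rule, after completing $t$ to a transcendence basis. In particular, $\mathbb K$ is closed under $\Gamma$.

**2) Recovery of the nodes**

Define frames in $\bar{\mathcal D}$ as in Definition 5, using these sheets, and take a frame of maximal length. On a sheet, write $E_a=\epsilon D_j$ and $v=(f'_{k,j}(x_j))_k$. The vector $v$ is supported on the out-neighbors of $j$. The functions $b_j$ and $(Lb_j)$ depend only on the strict ancestors of $j$. By acyclicity, these two sets of nodes are disjoint and do not contain $j$. Therefore

$$[D_j,L]=v\cdot\nabla-\nabla b_j\cdot\nabla-(Lb_j),\qquad [D_j,[D_j,L]]=v'\cdot\nabla+|\nabla b_j|^2,$$

and

$$Z_a:=\big[[E_a,[E_a,L]],\,[E_a,L]\big]=\sum_k\varphi_k(x_k),\qquad\varphi_k=2\epsilon\,(f'_{j,k})^2f''_{j,k}.$$

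By (11), $Z_a\in\mathbb K$. For each in-neighbor $k$ of $j$, the polynomial $\psi_k=(\varphi_k')^2$ has degree at least eight.

Suppose that the frame misses a visible node on some sheet. Choose $a$, $I$ and $r$ as in the proof of Proposition 1. Define $Z$, $G$ and $H$ over $\mathbb K$ by (5), Lemma 5 and (6). The determinant of $G$ is nonzero on one sheet, and hence on all. Let $\lambda\in\mathbb K$ be an eigenvalue of $G^{-1}H$. By (7), on each sheet $\lambda=\psi_k''(x_k)$ for some $k\in I$, so $\Gamma(\lambda,\lambda)\neq0$. With a square root taken in $\mathbb K$, formula (8) gives an operator equal to $\pm D_k$ on each sheet. This contradicts maximality.

Thus the frame contains all visible nodes on every sheet. It has length $n$, and $\tilde n=n$.

**3) Recovery of the edge functions**

On each sheet, the element $[E_a,E_c]$ of $\mathbb K$ equals

$$\epsilon_a\epsilon_c\big(f'_{j_c,j_a}(x_{j_a})-f'_{j_a,j_c}(x_{j_c})\big).$$

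Fix $c>p$. On one sheet, choose $a$ such that $f_{j_a,j_c}$ has degree $d\ge3$. Write $\operatorname{ad}_c=[E_c,\,\cdot\,]$. Then $\operatorname{ad}_c^{\,d-1}[E_a,E_c]$ is a nonzero real constant $C$ on that sheet, and hence on all. Put

$$\xi_c=C^{-1}\operatorname{ad}_c^{\,d-2}[E_a,E_c]\in\mathbb K .$$

On every sheet, $\xi_c$ is a real polynomial in $x_{j_c}$ with $[E_c,\xi_c]=1$. So $\xi_c=\epsilon_cx_{j_c}+\text{const}$. For $c\le p$, put $\xi_c=y_c$.

Each sheet $s$ thus presents its network in an equivalent form, with coordinates $\xi$ and drift $b^s$, and $E_a=\partial/\partial\xi_a+b_a^s(\xi)$. Only finitely many forms occur, because a form is determined by the network, the nodes $j_a$ and the signs $\epsilon_a$.

The identity $[E_a,E_c]=(\partial_ab^s_c-\partial_cb^s_a)(\xi)$ passes from the sheet $s$ to all sheets. Hence this polynomial does not depend on $s$. By acyclicity, at most one of its two terms is nonzero. A nonzero term is a nonconstant polynomial in $\xi_a$ alone or in $\xi_c$ alone, respectively. Each term is therefore independent of $s$. Consequently

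$$b^s=\beta+\gamma^s$$

for a fixed polynomial field $\beta$ and finitely many vectors $\gamma^s\in\mathbb R^n$.

If a sheet of the first network and a sheet of the second have the same $\gamma^s$, the networks are equivalent. Otherwise, choose a polynomial $q$ with $q(\gamma^s)=1$ on the sheets of the first and $q(\gamma^s)=0$ on those of the second. The operator

$$P=q\big(E_1-\beta_1(\xi),\dots,E_n-\beta_n(\xi)\big)\in\bar{\mathcal D}$$

satisfies $P1=\mathbf 1$, the indicator of the first component of $\Omega$. The class of $\mathbf 1$ in $\mathbb K\otimes_{\mathcal A}(R/\mathcal D1)$ is thus zero. Hence $\phi\mathbf 1\in\mathcal D1$ for some nonzero $\phi\in\mathcal A$. Balancedness gives $\mu(\phi^2)=\nu(\phi^2\mathbf 1)=0$, which contradicts (P2). ∎

## V. Examples on the role of the hypotheses

In these examples only node 1 is measured. Unless stated otherwise, $\sigma_i=1$, $u_i=0$ and $x(0)=0$.

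**Example 1 (Linear edges).** Take the tree with $f_{1,2}(x)=x\cos\theta$ and $f_{1,3}(x)=x\sin\theta$, where $0<\theta<\pi/4$. Planar Brownian motion is invariant under rotations, so the output law does not depend on $\theta$. An equivalence between networks with unit intensities has $|\alpha_i|=1$ and preserves the moduli of the leading coefficients. These networks are therefore pairwise inequivalent. With known inputs, all of them are identifiable [1, Theorem 1].

**Example 2 (Quadratic edges).** Take the DAG with

$$f_{1,2}(x)=f_{1,3}(x)=x^2,\qquad f_{2,4}(x)=x^3\cos\theta,\qquad f_{3,4}(x)=x^3\sin\theta .$$

A rotation of $(x_2,x_3)$ changes $\theta$ and preserves $x_2^2+x_3^2$. For $0<\theta<\pi/4$ we again obtain inequivalent networks with one output law. Thus the degree bound in Theorem 2 is sharp, and no result of this kind holds in the whole nonlinear class of [1].

**Example 3 (A self-loop without steady state).** Let $f_{1,2}(x)=\cos x-1$, and compare $b_2=1$ with $\tilde b_2=\tanh x_2$. The laws of node 2 on $[0,T]$ have densities $e^{x_2(T)-T/2}$ and $\cosh(x_2(T))e^{-T/2}$ with respect to Wiener measure. So $|x_2|$ has the same law in both networks, as noted by Rogers and Pitman [16]. Since $f_{1,2}$ is even, the output laws agree. Only the second network has a self-loop, so Theorem 1 fails if both (a) and (b) are dropped.

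**Example 4 (Correlated noises).** For $g=a\tanh$ with $a>0$, consider

$$dx_1=(-x_1+g(x_2))\,dt+dw_1,\qquad dx_2=-g(x_2)\,dt+dw_2-dw_1,$$

with $x_2$ stationary. We use the reversal argument behind the Brownian Burke theorem [17]. Since $x_2$ is reversible,

$$N_t=x_2(0)-x_2(t)+\int_0^tg(x_2)\,ds$$

is a Brownian motion of variance $2t$. It is independent of $w_1+w_2$. Hence

$$w_1+\int_0^tg(x_2)\,ds=\tfrac12(w_1+w_2+N)$$

is a standard Brownian motion, and $x_1$ is the same Ornstein–Uhlenbeck process for every $a$. A visible node leaves no trace, so the independence in Assumption 1 cannot be dropped.

## VI. Algorithm for identification

We now turn Theorem 1(b) into an estimator that uses a single recording and no derivatives of the output. As in [1], we work with a dictionary.

**Assumption 3.** The number $n$ is known, and each $f_{i,j}$ is a linear combination of finitely many known functions in $\mathcal F_B$. The vector $\theta$ of coefficients, constants $u_i$ and intensities $\sigma_i>0$ lies in a known compact set $\Theta$. There are $C,\kappa>0$ such that $x\cdot b_\theta(x)\le C-\kappa|x|^2$ for all $x$ and all $\theta\in\Theta$.

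Coefficients may vanish, so the topology remains unknown. For small $\delta>0$, the function $e^{\delta|x|^2}$ is a common Lyapunov function. By the standard theory of nondegenerate diffusions [18], each network has a unique invariant probability measure $\Pi_\theta$, and these measures have a uniformly bounded Gaussian moment.

Suppose that the network is in steady state, and that we record $z_k=y(t_k)+v_k$ at the times $t_k$ of an independent Poisson process. The errors $v_k$ are i.i.d. Gaussian with known law, independent of everything else. Put $\Delta_k=t_k-t_{k-1}$ with $t_0=0$, and define the blocks

$$Y_k^r=(\Delta_{k+1},z_{k+1},\dots,\Delta_{k+r},z_{k+r}).$$

Enumerate as $(r_q,\omega_q)_{q\ge1}$ all pairs formed by a block length and a rational vector of the matching dimension. Let $m_q(\theta)=\mathbb E_\theta\exp(\mathrm i\,\omega_q\cdot Y_0^{r_q})$. The following is an estimator of the usual empirical characteristic function type [19].

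**Algorithm 1 (Identification from one recording).**

1. From the first $N$ samples, compute the average $\hat m_q$ of $\exp(\mathrm i\,\omega_q\cdot Y_k^{r_q})$ over $0\le k\le N-r_q$. Set $\hat m_q=0$ if $r_q>N$.
2. Return a minimizer $\hat\theta_N$ over $\Theta$ of $\sum_q2^{-q}|\hat m_q-m_q(\theta)|$.

**Proposition 2.** *Under Assumptions 1 and 3 and this sampling scheme, suppose that all nodes of the true network $\theta^*$ are visible. Then, almost surely, every accumulation point of $(\hat\theta_N)$ defines a network equivalent to the true one.*

*Proof.* The measures $\Pi_\theta$ are tight, and solutions depend continuously on $\theta$ and on the initial state. Hence, if $\theta_k\to\theta$, every weak accumulation point of $\Pi_{\theta_k}$ is invariant for $\theta$ and equals $\Pi_\theta$. Each $m_q$ is therefore continuous, and the minimizers exist.

By Girsanov's theorem, the transition probabilities of the diffusion are equivalent to Lebesgue measure. The stationary Markov chain $(x(t_k),\Delta_k,v_k)$ thus has a unique invariant law and is ergodic. Almost surely, $\hat m_q\to m_q(\theta^*)$ for all $q$. The objective then converges uniformly to $\sum_q2^{-q}|m_q(\theta^*)-m_q(\theta)|$. This sum vanishes at $\theta^*$, and hence at every accumulation point $\theta$.

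All blocks consequently have the same law under $\theta$ and $\theta^*$. Condition on the gaps and divide by the characteristic function of the errors, which has no zeros. The finite-dimensional distributions of $y$ then agree for almost all gaps, and for all gaps by continuity. By stationarity the output laws agree, and Theorem 1(b) applies. ∎

Proposition 2 gives neither a convergence rate nor an efficient way to carry out the minimization.

## VII. Conclusions and future work

For two classes of additive nonlinear networks, independent unmeasured noises at all nodes can replace the actuators, the known initial state and the known topology assumed in [1]. The measurement condition remains that every node reach a sensor. With nonlinear edges in $\mathcal F_B$, this holds on any digraph when self-loops are excluded or a steady state exists. With polynomial edges, it holds on DAGs from degree three on and fails in degree two. The conclusions are up to the equivalence of Definition 2, and they require no genericity.

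Several cases remain open. Our theorems do not cover all analytic functions that are not polynomials of degree at most two, nor polynomial networks with cycles, nor networks in which some nodes receive no noise. It would also be useful to know how the required length of the recording grows with the distance from an edge to the nearest sensor.

## Appendix

### Proof of Lemma 6

It suffices to treat each finite family $\phi_0,\dots,\phi_k$. By the growth and moment conditions, the function

$$\zeta\mapsto\int\cos\big(\zeta_0\sqrt{\phi_0}\big)\exp\Big(\mathrm i\sum_{r=1}^k\zeta_r\phi_r\Big)\,d\tau$$

is holomorphic in a tube around $\mathbb R^{k+1}$. Its Taylor coefficients at the origin are integrals of polynomials in $\phi_0,\dots,\phi_k$, so it vanishes identically. It is the Fourier transform of the average of the two images of $\tau$ under $(\pm\sqrt{\phi_0},\phi_1,\dots,\phi_k)$. This average is therefore zero. Squaring the first coordinate proves the claim. ∎
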